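# Linear Convergence of a Frank-Wolfe Method over Hidden Product Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *hidden product* is a rotated and translated Cartesian product of $k$ polytopes that is accessible only through its linear minimization oracle. For methods that are not given the factors, the known linear rates deteriorate at least linearly in $k$. We give a randomized Frank-Wolfe method whose cost is polylogarithmic in $k$. Suppose the factors have dimension at most $n$, diameter at most $R$ and vertex-facet distance at least $\nu$. The method minimizes a convex, $L$-smooth function with $\mu$-quadratic growth in $\widetilde O(\sqrt{L/\mu}\,n^5(R/\nu)^2\log(1/\varepsilon))$ oracle calls, without ever identifying a factor. Randomness is necessary: on a hidden cube, deterministic methods that return convex combinations of oracle answers need more than $k$ calls for an accuracy that ours reaches in $O(\log^2 k)$.

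## 1 Introduction

Frank-Wolfe (FW) methods minimize a smooth convex function over a polytope $\mathcal P$ by calling a linear minimization oracle (LMO), which returns a vertex

$$\mathrm{LMO}(g)\in\arg\min_{x\in\mathcal P}\langle g,x\rangle .$$

Several variants, among them the away-step method (AFW), converge linearly when the objective grows quadratically. Their rates involve the diameter $D_{\mathcal P}$ and a condition number, such as the pyramidal width $\delta_{\mathcal P}$ [LJ15, PR19] or the vertex-facet distance $\mathsf{vf}_{\mathcal P}$ [BS17].

Iommazzo, Martínez-Rubio, Criado, Wirth and Pokutta [IMC+25] computed both condition numbers for a product $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_k$:

$$\delta_{\mathcal P}^{-2}=\sum_i\delta_{\mathcal P_i}^{-2},\qquad \mathsf{vf}_{\mathcal P}=\min_i\mathsf{vf}_{\mathcal P_i}.$$

Squared diameters add as well, so their pyramidal width bound for AFW on $k$ copies of one polytope grows like $k^2$. This dependence disappears if the algorithm is given the factors and treats each one separately [BRZ24]. But AFW sees only the LMO of the whole product, and it runs unchanged on any rotated copy. It applies to a box in an unknown orthonormal basis, or to a problem that splits into independent parts that its solver does not report.

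This raises the question: *does an algorithm have to know the factorization in order to benefit from it?* We show that, up to logarithms and a polynomial in the parameters of one factor, it does not.

Our method forms only linear combinations whose coefficients are fixed in advance. Such a method automatically runs a separate copy of itself in every factor. The price is that line searches, away vertices and stopping tests are unavailable, since each of them mixes information from different factors. We replace them by a geometric fact. Run FW on a projection problem with a constant step size and Gaussian noise, average the gradients, and call the LMO on the average. With high probability, the resulting vertex carries weight $\Omega(1/n)$ in a convex decomposition of the *exact* projection, where $n$ bounds the dimension of a factor. We can therefore shrink the polytope toward that vertex without losing the solution, and repeat.

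**Contributions**

- We show that noisy FW finds such a *heavy vertex* in all factors at once. The number of factors enters only through a union bound (Theorem 4.2).
- For fixed factor parameters, we project onto a hidden product to relative accuracy $\varepsilon$ with $O((\log k+\log\log\frac1\varepsilon)\log\frac1\varepsilon)$ LMO calls. For a mean-square guarantee, $O(\log^2\frac1\varepsilon)$ calls suffice, whatever $k$ is (Theorem 4.4).
- We extend this to convex, smooth objectives with quadratic growth, at an accelerated rate that is polylogarithmic in $k$ (Theorem 4.5).
- We prove that deterministic FW methods need more than $k$ calls, and that our projections use an optimal number of vertices up to a constant (Section 5).

These are results on oracle complexity. The constants are large, and we make no claim of practical efficiency.

## 2 Other related work

**Polytope condition numbers.** Global linear rates over polytopes go back to [GH16, LJ15, BS17]. The geometry of the pyramidal width is studied further in [PW26, DMPW26]. We use only the vertex-facet distance, which by [IMC+25] does not deteriorate under products.

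**Methods that are given the factors.** Block-coordinate FW methods call the oracles of the individual factors [LJSP13]. Bomze, Rinaldi and Zeffiro [BRZ24] obtain a linear rate independent of $k$ for a parallel variant, which chooses directions and step sizes separately in each block.

**Methods that are not given the factors.** The closest result is due to Garber [Gar26, Theorem 2 and Remark 2]. His decomposition-invariant method adapts to a product without being told its blocks. It needs a polytope in standard form and linear minimization over faces, and its bound on $k$ copies of one polytope grows like $k\log k$. Cutting-plane methods [GLS88, LSW15] need no condition number, but their oracle bounds are at least linear in the total dimension, hence in $k$. We know of no earlier linear rate with sublinear dependence on $k$ in this setting.

**Ideas that we use.** Shrinking search regions appear in the local oracle of [GH16], which relies on an active set, and homothetic copies of a simplex appear in [WQZ25]. Predetermined step sizes give improved sublinear rates in [WKP23]. FW is a subgradient method on the dual problem [Bac15], so noisy FW is a Langevin algorithm, which we analyze with the technique of [DMM19]. Our choice of vertex is motivated by the universal barrier [NN94], whose gradient is, up to sign, the mean of a closely related Gibbs measure. The outer loop for general objectives is conditional gradient sliding [LZ16].

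## 3 Notation and Preliminaries

All norms are Euclidean. We write $\mathbb B(x,r)$ for the closed ball, $\Pi_{\mathcal P}$ for the projection onto $\mathcal P$, and $[k]=\{1,\dots,k\}$. The LMO may break ties arbitrarily.

The *slack* of a facet $F$ of $\mathcal P$ is the affine function $s$ on $\mathsf{aff}(\mathcal P)$ that equals $\mathsf{dist}(\cdot,\mathsf{aff}(F))$ on $\mathcal P$. Its gradient is a unit vector. The vertex-facet distance $\mathsf{vf}_{\mathcal P}$ is the smallest positive value that a slack takes at a vertex.

**Definition 3.1 (Hidden product).** A polytope $\mathcal P\subset\mathbb R^d$ is a *hidden product with parameters* $(k,n,R,\nu)$ if $\mathcal P=c+\mathcal P_1+\dots+\mathcal P_k$, where

- the affine hulls $E_i$ of the polytopes $\mathcal P_i$ are pairwise orthogonal linear subspaces, and $c$ is orthogonal to all of them;
- $1\le\dim E_i\le n$, $\;D_{\mathcal P_i}\le R$ and $\mathsf{vf}_{\mathcal P_i}\ge\nu>0$ for all $i\in[k]$.

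We set $\kappa=R/\nu\ge1$. An algorithm receives the four parameters and the LMO of $\mathcal P$, and no other information about $\mathcal P$.

Every isometric image of a Cartesian product has this form. We call the orthogonal projection $x^i$ of $x$ onto $E_i$ its $i$-th *block*. Blocks appear only in the analysis. The block $\mathrm{LMO}(g)^i$ is a vertex of $\mathcal P_i$ minimizing $\langle g^i,\cdot\rangle$. Also $\Pi_{\mathcal P}(y)^i=\Pi_{\mathcal P_i}(y^i)$ and $D_{\mathcal P}^2=\sum_iD_{\mathcal P_i}^2\le kR^2$.

**Definition 3.2 (Convexity, smoothness and growth).** Let $f$ be differentiable near $\mathcal P$, with minimum $f^\ast$ and solution set $\Omega^\ast$ over $\mathcal P$. It is *convex and $L$-smooth* on $\mathcal P$ if

$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2\quad\text{for all }x,y\in\mathcal P.$$

It has *$\mu$-quadratic growth* on $\mathcal P$ if $f(x)-f^\ast\ge\frac\mu2\,\mathsf{dist}(x,\Omega^\ast)^2$ for all $x\in\mathcal P$. We may assume $\mu\le L$.

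The rates in [IMC+25] are stated under the Polyak-Łojasiewicz inequality. We assume growth directly, because under constraints that inequality does not control the growth constant. For example, take $\frac14\|x^1-x^2\|^2$ over the product of two segments crossing at an angle $\theta$. It satisfies the inequality with constant $1$, while its growth constant is at most $\theta^2/4$.

## 4 Heavy Vertices of Hidden Products and Convergence

Throughout, $\mathcal P$ is a hidden product with parameters $(k,n,R,\nu)$. Proofs are in Appendix A. Given a failure probability $q\in(0,1)$, we set

$$\gamma=\frac1{1600n},\qquad \beta=\frac{\gamma^2\nu^2}{n},\qquad M=\Big\lceil\frac{448R^2}{\beta}\Big\rceil,\qquad \eta=\frac1M,$$

$$B=\lceil3M\ln M\rceil,\qquad m=\lceil 8n\ln(3\kappa)+8\ln(2/q)\rceil .$$

We look for a vertex toward which the polytope can be contracted without losing any feasible point near a given target.

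**Definition 4.1 (Heavy vertex).** A vertex $v$ of $\mathcal P_i$ is *heavy* for $p\in\mathcal P_i$ if

$$\mathcal P_i\cap\mathbb B(p,\gamma\nu)\subseteq\gamma v+(1-\gamma)\mathcal P_i .$$

The procedure $\mathrm{Heavy}(y)$ makes $m$ independent runs of the following recursion. Each starts at the vertex $x_0=\mathrm{LMO}(0)$, and the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^d$:

$$\tilde x_t=x_t+\sqrt{2\eta\beta}\,\xi_t,\qquad g_t=\tilde x_t-y,\qquad x_{t+1}=(1-\eta)\tilde x_t+\eta\,\mathrm{LMO}(g_t).\tag{1}$$

Let $\bar g$ be the average of $g_t$ over all runs and all times in the window $I=\{B,\dots,B+M-1\}$. The procedure returns $v=\mathrm{LMO}(\bar g)$. It *succeeds in block $i$* if $v^i$ is heavy for $\Pi_{\mathcal P}(y)^i$.

**Theorem 4.2 (Finding a heavy vertex).** *For every $y\in\mathbb R^d$ and every $i\in[k]$, $\mathrm{Heavy}(y)$ succeeds in block $i$ with probability at least $1-q$. Its number of LMO calls is*

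$$O\Big(n^3\kappa^2\ln(2n\kappa)\,\big(n\ln(2\kappa)+\ln(1/q)\big)\Big).$$

The proof combines two estimates inside one block, where we write $p$ for the projection. First, for any vertex $v$, the negative part of $\langle g_t,v-p\rangle$ is small on average. Second, if $v$ is not heavy, then $p$ is close to a facet that misses $v$. The noise then spreads $g_t$ along the normal of that facet, so $|\langle g_t,v-p\rangle|$ is usually large. Together these force $\langle\bar g,v-p\rangle>0$, and the oracle cannot return $v$.

We now iterate. The procedure $\mathrm{Shrink}(\mathcal Q,y,J)$ takes a homothetic copy $\mathcal Q=b+r\mathcal P$, stored as the pair $(b,r)$, and performs $J\ge1$ rounds of

$$v\leftarrow\mathrm{Heavy}\big((y-b)/r\big),\qquad z\leftarrow b+rv,\qquad b\leftarrow b+\gamma rv,\qquad r\leftarrow(1-\gamma)r.\tag{2}$$

Each round replaces the current copy $\mathcal Q$ by $\gamma z+(1-\gamma)\mathcal Q$. The output is the last point $z$ and the last copy $\mathcal Q'$.

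**Lemma 4.3 (Shrinking keeps the projection).** *Let $\mathcal Q=b+r\mathcal P$, $\,p=\Pi_{\mathcal Q}(y)$ and $r'=(1-\gamma)^Jr$. The output of $\mathrm{Shrink}(\mathcal Q,y,J)$ always satisfies $z\in\mathcal Q'\subseteq\mathcal Q$. Moreover:*

1. *If all rounds succeed in block $i$, then $\|z^i-p^i\|\le r'D_{\mathcal P_i}$.*
2. *If all rounds succeed in all blocks, then $\mathcal Q\cap\mathbb B(p,\gamma\nu r')\subseteq\mathcal Q'$, and $z$ lies in the smallest face of $\mathcal Q$ containing $p$.*

### 4.1 Linear Convergence

Started from $\mathcal Q=\mathcal P$, the procedure returns

$$z=\sum_{j=1}^J\gamma(1-\gamma)^{j-1}v_j+(1-\gamma)^Jv_J,\tag{3}$$

where $v_j$ is the vertex found in round $j$. The weights are predetermined, and the vertices act as the digits of the projection.

**Theorem 4.4 (Projection onto a hidden product).** *Let $\varepsilon,\zeta\in(0,\frac12)$, $\,p=\Pi_{\mathcal P}(y)$ and $J=\lceil\gamma^{-1}\ln(2/\varepsilon)\rceil$. Let $z$ be the point returned by $\mathrm{Shrink}(\mathcal P,y,J)$.*

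1. *Take $q=\zeta/(kJ)$. With probability at least $1-\zeta$, we have $\|z^i-p^i\|\le\varepsilon D_{\mathcal P_i}$ for all $i$, and $v_1,\dots,v_J$ lie in the smallest face of $\mathcal P$ containing $p$. The number of LMO calls is*
$$O\big(n^5\kappa^2\ln(2n\kappa)\,\ln(k\kappa J/\zeta)\,\ln(1/\varepsilon)\big).$$
2. *Take $q=\varepsilon^2/(2J)$. Then $\mathbb E\|z-p\|^2\le\varepsilon^2D_{\mathcal P}^2$. The algorithm does not depend on $k$, and the number of LMO calls is*
$$O\big(n^5\kappa^2\ln(2n\kappa)\,\ln(n\kappa/\varepsilon)\,\ln(1/\varepsilon)\big).$$

No strict complementarity is assumed, and yet already $v_1$ lies in the optimal face.

For a general objective, computing each projection of a gradient method from scratch would cost a second factor of $\log(1/\varepsilon)$. Part 2 of Lemma 4.3 avoids this. It lets us maintain a small copy of $\mathcal P$ that coincides with $\mathcal P$ near the current iterate. The resulting method is Algorithm 1 in Appendix B.

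**Theorem 4.5 (Linear rates over hidden products).** *Let $f$ be convex and $L$-smooth with $\mu$-quadratic growth on $\mathcal P$. For $\zeta\in(0,1)$ and $0<\varepsilon<\mu kR^2$, put*

$$S=\Big\lceil\log_4\frac{\mu kR^2}{\varepsilon}\Big\rceil,\qquad \Lambda=\ln\frac{2kn\kappa SL}{\mu\zeta}.$$

*Algorithm 1 returns a convex combination $x$ of oracle answers such that $f(x)-f^\ast\le\varepsilon$ with probability at least $1-\zeta$. It uses $O(\sqrt{L/\mu}\,S)$ gradients of $f$ and*

$$O\big(\sqrt{L/\mu}\;n^5\kappa^2\Lambda^3\,S\big)$$

*LMO calls.*

The objective may couple the blocks arbitrarily. The rate is linear up to the $\log\log(1/\varepsilon)$ term in $\Lambda$, which comes from a union bound over the rounds.

## 5 Lower bounds

We call an algorithm a *hull method* if its output is a convex combination of the answers it received from the LMO. Its queries are unrestricted, as in the model of [Lan13]. Our algorithms are hull methods. So are FW, AFW, and the pairwise and fully corrective variants, when started from an oracle answer.

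**Proposition 5.1 (Randomness is necessary).** *Consider a deterministic hull method that makes at most $k$ LMO calls. There is a $k$-dimensional unit cube $\mathcal P\subset\mathbb R^{2k}$ containing $0$, and an LMO for it, such that the method, asked to project $0$ onto $\mathcal P$, returns a point of norm at least $1/\sqrt k$.*

A unit cube has $n=\kappa=1$ and diameter $\sqrt k$. Theorem 4.4 therefore gives a point of norm less than $1/\sqrt k$, with probability $0.99$, after $O(\log^2k)$ calls. Like the lower bound of [Gar20], Proposition 5.1 uses the oracle's freedom to break ties. Our upper bounds hold for every tie-breaking rule.

The point (3) uses $O(n\log(1/\varepsilon))$ vertices. This cannot be improved, even if the factors are known.

**Proposition 5.2 (Optimal sparsity).** *Let $\mathcal P$ be the product of $k$ standard $n$-dimensional simplices. There is $y\in\mathcal P$ such that every convex combination of vertices within distance $2^{-k-1}/n$ of $y$ uses at least $nk/6$ vertices.*

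For $k\ge\log_2n$, the corresponding relative accuracy satisfies $\log(1/\varepsilon)=\Theta(k)$. On this instance, every hull method therefore needs $\Omega(n\log(1/\varepsilon))$ calls.

## 6 Conclusion

The polynomial dependence on the number of factors in FW rates over products can be removed using only the oracle of the whole product. The method adapts to the factorization because its coefficients never depend on the data, and it needs noise to do so. We do not know the optimal dependence on $n$, or whether any dependence on $\kappa$ is necessary. The case of independent but non-orthogonal factors also remains open.

## A Proofs

### A.1 Heavy vertices

Fix a block $i$ and put $\mathcal K=\mathcal P_i$, $E=E_i$ and $n'=\dim E\le n$. In this subsection every vector stands for its $i$-th block. We will use

$$\sqrt{n\beta}=\gamma\nu\le R/2,\qquad \eta R^2/\beta\le1/448,\qquad \eta\le1/448 .$$

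Let $p=\Pi_{\mathcal K}(y)$ and $g^\ast=p-y$, so that $\langle g^\ast,u-p\rangle\ge0$ for all $u\in\mathcal K$. For $g\in E$ define

$$H(g)=\max_{u\in\mathcal K}\langle g,p-u\rangle\ge0,\qquad \phi(g)=\tfrac12\|g-g^\ast\|^2+H(g).$$

The function $\phi$ is $1$-strongly convex. Outside finitely many hyperplanes, $\langle g,\cdot\rangle$ has a unique minimizer $v(g)$ over $\mathcal K$, and

$$\nabla\phi(g)=g-g^\ast+p-v(g)=g+y-v(g),\qquad \langle g-g^\ast,\,p-v(g)\rangle\ge H(g).\tag{4}$$

Each $g_t$ in (1) has a density on $E$, so almost surely the oracle's answer in this block is $v(g_t)$. With $\hat g_t=x_t-y$, the recursion becomes

$$g_t=\hat g_t+\sqrt{2\eta\beta}\,\xi_t,\qquad \hat g_{t+1}=g_t-\eta\nabla\phi(g_t),\qquad \|\hat g_0-g^\ast\|\le R,\tag{5}$$

where the $\xi_t$ are independent standard Gaussians on $E$. The other blocks have dropped out. What remains is the Langevin algorithm for the probability measure $\pi$ on $E$ with density proportional to $e^{-\phi/\beta}$.

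Put $\alpha=32n\beta$. For a vertex $v$ of $\mathcal K$, define the slab $U_v=\{g\in E:|\langle g,v-p\rangle|\le\alpha\}$.

**Lemma A.1 (Anti-concentration).** *We have $\mathbb E_\pi\|g-g^\ast\|^2\le n\beta$. If the vertex $v$ is not heavy for $p$, then $\pi(U_v)\le1/8$.*

**Proof.** For a Lipschitz function $\psi$ and $a\in E$, integration by parts gives

$$\beta\,\mathbb E_\pi\langle a,\nabla\psi\rangle=\mathbb E_\pi\big[\psi\,\langle a,\nabla\phi\rangle\big].\tag{6}$$

This is valid because $\psi e^{-\phi/\beta}$ is locally Lipschitz, and both it and its gradient have Gaussian decay. Take $\psi(g)=\langle a,g-g^\ast\rangle$ and sum over $a$ in an orthonormal basis of $E$. By (4),

$$n'\beta=\mathbb E_\pi\langle g-g^\ast,\nabla\phi(g)\rangle\ge\mathbb E_\pi\|g-g^\ast\|^2 .$$

Now let $v$ be a vertex that is not heavy. The set $\gamma v+(1-\gamma)\mathcal K$ is defined in $E$ by the inequalities $s(x)\ge\gamma s(v)$, one for each slack $s$ of $\mathcal K$. Hence there are a slack $s$ and a point $x\in\mathcal K\cap\mathbb B(p,\gamma\nu)$ with $0\le s(x)<\gamma s(v)$. Then $s(v)>0$, so $s(v)\ge\nu$, and

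$$s(p)\le s(x)+\gamma\nu\le2\gamma s(v),\qquad \sqrt{n\beta}=\gamma\nu\le\gamma s(v).$$

Let $a$ be the unit gradient of $s$. Since $s(v(g))\ge0$,

$$\langle a,\nabla\phi(g)\rangle=\langle a,g-g^\ast\rangle+s(p)-s(v(g))\le\|g-g^\ast\|+s(p).$$

Let $\psi(g)$ be $(\langle g,v-p\rangle+\alpha)/(2\alpha)$ truncated to $[0,1]$. Almost everywhere, $\langle a,\nabla\psi\rangle$ equals $(s(v)-s(p))/(2\alpha)$ on $U_v$ and $0$ outside. Thus (6) gives

$$\frac{\beta(1-2\gamma)s(v)}{2\alpha}\,\pi(U_v)\le\mathbb E_\pi\|g-g^\ast\|+s(p)\le3\gamma s(v).$$

Therefore $\pi(U_v)\le192n\gamma/(1-2\gamma)=0.12/(1-2\gamma)\le1/8$. ∎

To pass from $\pi$ to the iterates we use one published inequality. Let $W_2$ be the quadratic Wasserstein distance, and let $\mathrm{Ent}(\rho)=\int\rho\ln\rho$ for a probability density $\rho$.

**Lemma A.2 ([DMM19, Lemma 5]).** *Let $\hat\rho$ and $\pi$ be probability measures on a Euclidean space with finite second moments and $\mathrm{Ent}(\pi)<\infty$. For $\tau>0$, let $\rho$ be the convolution of $\hat\rho$ with the centered Gaussian of covariance $2\tau\,\mathrm{Id}$. Then*

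$$2\tau\big(\mathrm{Ent}(\rho)-\mathrm{Ent}(\pi)\big)\le W_2^2(\hat\rho,\pi)-W_2^2(\rho,\pi).$$

**Lemma A.3 (Mixing).** *Every measurable $U\subseteq E$ satisfies $\frac1M\sum_{t\in I}\Pr(g_t\in U)\le\pi(U)+\frac18$.*

**Proof.** Let $\rho_t$ and $\hat\rho_t$ be the laws of $g_t$ and $\hat g_t$. Put $w_t=W_2(\rho_t,\pi)$ and $\hat w_t=W_2(\hat\rho_t,\pi)$. By (5) and Lemma A.1, $\hat w_0\le R+\sqrt{n\beta}\le2R$.

Unrolling (1) shows that $\tilde x_t$ is a point of $\mathcal K$ plus $\sqrt{2\eta\beta}\sum_{j\le t}(1-\eta)^{t-j}\xi_j$. This Gaussian vector has mean square at most $2n\beta$. Since $\nabla\phi(g_t)=\tilde x_t-v(g_t)$,

$$\mathbb E\|\nabla\phi(g_t)\|^2\le\big(R+\sqrt{2n\beta}\big)^2\le4R^2.\tag{7}$$

Strong convexity gives, for every $g'\in E$,

$$\|\hat g_{t+1}-g'\|^2\le(1-\eta)\|g_t-g'\|^2-2\eta\big(\phi(g_t)-\phi(g')\big)+\eta^2\|\nabla\phi(g_t)\|^2 .$$

Take expectations with $g'\sim\pi$ optimally coupled to $g_t$:

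$$2\eta\big(\mathbb E_{\rho_t}\phi-\mathbb E_\pi\phi\big)\le(1-\eta)w_t^2-\hat w_{t+1}^2+4\eta^2R^2 .$$

The relative entropy of $\rho_t$ with respect to $\pi$ is $\mathrm{KL}_t=\mathrm{Ent}(\rho_t)-\mathrm{Ent}(\pi)+(\mathbb E_{\rho_t}\phi-\mathbb E_\pi\phi)/\beta$. Adding Lemma A.2 with $\tau=\eta\beta$ yields

$$2\eta\beta\,\mathrm{KL}_t\le\hat w_t^2-\hat w_{t+1}^2-\eta w_t^2+4\eta^2R^2 .$$

By (7) we have $\hat w_{t+1}\le w_t+2\eta R$, so $w_t^2\ge\frac12\hat w_{t+1}^2-4\eta^2R^2$. Hence

$$0\le2\eta\beta\,\mathrm{KL}_t\le\hat w_t^2-(1+\eta/2)\,\hat w_{t+1}^2+8\eta^2R^2.\tag{8}$$

Since $(1+\eta/2)^{-B}\le e^{-\eta B/3}\le\eta$, iterating (8) gives $\hat w_B^2\le\eta\hat w_0^2+16\eta R^2\le20\eta R^2$. Summing (8) over the $M=1/\eta$ times in $I$ then gives

$$\frac1M\sum_{t\in I}\mathrm{KL}_t\le\frac{14\eta R^2}{\beta}\le\frac1{32}.$$

Pinsker's inequality states that $\rho_t(U)\le\pi(U)+\sqrt{\mathrm{KL}_t/2}$. The claim follows by concavity of the square root. ∎

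**Lemma A.4 (Small average gap).** $\;\mathbb E\exp\big(\frac{\eta}{2\beta}\sum_{t\in I}H(g_t)\big)\le e^{3n}$.

**Proof.** Let $Z_t=\|g_t-g^\ast\|^2/(4\beta)$. For fixed $u\in E$, a Gaussian integral gives

$$\mathbb E\exp\frac{\|u+\sqrt{2\eta\beta}\,\xi\|^2}{4\beta}=(1-\eta)^{-n'/2}\exp\frac{\|u\|^2}{4\beta(1-\eta)}.\tag{9}$$

We have $\hat g_{t+1}-g^\ast=(1-\eta)(g_t-g^\ast)-\eta(p-v(g_t))$, so by (4),

$$\|\hat g_{t+1}-g^\ast\|^2\le(1-\eta)^2\|g_t-g^\ast\|^2-2\eta(1-\eta)H(g_t)+\eta^2R^2 .$$

Also $\frac n2\ln\frac1{1-\eta}+\frac{\eta^2R^2}{4\beta(1-\eta)}\le\frac{\eta}{1-\eta}\big(\frac n2+\frac1{1792}\big)\le\eta n$. Substituting into (9),

$$\mathbb E\big[e^{Z_{t+1}}\mid g_0,\dots,g_t\big]\le\exp\Big((1-\eta)Z_t-\frac{\eta}{2\beta}H(g_t)+\eta n\Big).\tag{10}$$

Put $\ell_t=\ln\mathbb Ee^{Z_t}$. By (9), $\ell_0\le n+M$. By (10), $H\ge0$ and Jensen's inequality, $\ell_{t+1}-n\le(1-\eta)(\ell_t-n)$. Thus $\ell_B\le n+M(1-\eta)^B\le2n$.

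Finally, (10) and $Z_t\ge0$ show that

$$\exp\Big(Z_t+\sum_{j=B}^{t-1}\Big(\frac{\eta}{2\beta}H(g_j)-\eta n\Big)\Big),\qquad t\ge B,$$

is a supermartingale. Its mean at $t=B+M$ is therefore at most $e^{2n}$. Since $Z_{B+M}\ge0$ and $M\eta n=n$, the claim follows. ∎

**Proof of Theorem 4.2.** The $m$ runs are independent copies of (5). Let $\bar H$ be the average of $H(g_t)$ over all runs and all $t\in I$. Lemma A.4 and Markov's inequality give

$$\Pr(\bar H>8n\beta)\le e^{3nm-4nm}\le e^{-m}.$$

Fix a vertex $v$ that is not heavy. By Lemmas A.1 and A.3, the fraction of times $t\in I$ that one run spends in $U_v$ has mean at most $1/4$. By Hoeffding's inequality, the average of these fractions over the runs is below $1/2$, except with probability $e^{-m/8}$.

Any two vertices of $\mathcal K$ are at least $\nu$ apart, since some facet contains one and not the other. Comparing volumes of balls shows that $\mathcal K$ has at most $(1+2\kappa)^n\le(3\kappa)^n$ vertices. So, except with probability $2(3\kappa)^ne^{-m/8}\le q$, we have $\bar H\le8n\beta$, and for every non-heavy $v$ more than half of the averaged vectors lie outside $U_v$.

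On this event, let $v$ be non-heavy. Every $g$ satisfies $\langle g,v-p\rangle\ge-H(g)$, and hence $\langle g,v-p\rangle\ge|\langle g,v-p\rangle|-2H(g)$. Averaging gives

$$\langle\bar g,v-p\rangle>\frac\alpha2-2\bar H\ge0 .$$

Since $p\in\mathcal K$, the vertex $v$ does not minimize $\langle\bar g,\cdot\rangle$ over $\mathcal K$. The returned vertex is therefore heavy in this block.

The procedure makes at most $m(B+M)+2$ calls, and $M=O(n^3\kappa^2)$. ∎

### A.2 Shrinking and projections

**Proof of Lemma 4.3.** Let $\mathcal Q_j=b_j+r_j\mathcal P$ and $z_j$ be the copy and the point after round $j$, with $\mathcal Q_0=\mathcal Q$. We have $z_j\in\mathcal Q_{j-1}$ and $\mathcal Q_j=\gamma z_j+(1-\gamma)\mathcal Q_{j-1}$, so $z_j\in\mathcal Q_j\subseteq\mathcal Q_{j-1}$.

Suppose that all rounds succeed in block $i$, and write $\mathcal Q_j^i=b_j^i+r_j\mathcal P_i$. We show by induction that $p^i\in\mathcal Q_j^i$, which is clear for $j=0$. Assume $p^i\in\mathcal Q^i_{j-1}$. Since $\mathcal Q^i_{j-1}\subseteq\mathcal Q^i_0$, the point $p^i$ is also the projection of $y^i$ onto $\mathcal Q^i_{j-1}$. Equivalently, $(p^i-b^i_{j-1})/r_{j-1}$ is the projection of $(y^i-b^i_{j-1})/r_{j-1}$ onto $\mathcal P_i$. Success in round $j$ now gives, after rescaling,

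$$\mathcal Q^i_{j-1}\cap\mathbb B(p^i,\gamma\nu r_{j-1})\subseteq\mathcal Q^i_j.\tag{11}$$

In particular $p^i\in\mathcal Q_j^i$. Both $z^i$ and $p^i$ thus lie in $\mathcal Q^i_J$, which proves part 1.

If all blocks succeed, applying (11) for all $i$ and $j$ gives $\mathcal Q\cap\mathbb B(p,\gamma\nu r')\subseteq\mathcal Q'$. In particular $p\in\mathcal Q_J$, so $p=\gamma z+(1-\gamma)u$ for some $u\in\mathcal Q$. Every face of $\mathcal Q$ that contains $p$ must then contain $z$. ∎

**Proof of Theorem 4.4.** Each round uses fresh randomness, so Theorem 4.2 applies conditionally on the earlier rounds. A given block therefore fails in some round with probability at most $Jq$. Also $(1-\gamma)^J\le\varepsilon/2$.

For part 1, take a union bound over the blocks and apply Lemma 4.3. The weights in (3) are positive, so a face containing $z$ contains every $v_j$.

For part 2, note that $\|z^i-p^i\|\le D_{\mathcal P_i}$ even when block $i$ fails. Hence $\mathbb E\|z^i-p^i\|^2\le(\varepsilon^2/4+Jq)D_{\mathcal P_i}^2\le\varepsilon^2D_{\mathcal P_i}^2$, and we sum over $i$.

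In both cases the cost is $J=O(n\ln(1/\varepsilon))$ times that of Theorem 4.2. ∎

### A.3 Linear rates for general objectives

We first prove the standard estimate for acceleration with inexact projections, in the form we need; compare [LZ16]. Starting from $x_0=z_0\in\mathcal P$, put $\theta_t=2/(t+1)$ and, for $t\ge1$,

$$u_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\qquad y_t=z_{t-1}-\frac t{2L}\nabla f(u_t),\qquad x_t=(1-\theta_t)x_{t-1}+\theta_tz_t,\tag{12}$$

where $z_t\in\mathcal P$ is chosen after $y_t$.

**Lemma A.5.** *Let $x^\ast\in\Omega^\ast$, and suppose that $\langle z_t-y_t,z_t-x^\ast\rangle\le\omega$ at every step. With $A_t=t(t+1)/(4L)$,*

$$A_t\big(f(x_t)-f^\ast\big)+\tfrac12\|z_t-x^\ast\|^2\le\tfrac12\|x_0-x^\ast\|^2+t\omega .$$

**Proof.** Apply smoothness at $u_t$, using $x_t-u_t=\theta_t(z_t-z_{t-1})$, and then convexity:

$$f(x_t)-f^\ast\le(1-\theta_t)\big(f(x_{t-1})-f^\ast\big)+\theta_t\langle\nabla f(u_t),z_t-x^\ast\rangle+\tfrac L2\theta_t^2\|z_t-z_{t-1}\|^2 .$$

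Multiply by $A_t$, noting that $A_t(1-\theta_t)=A_{t-1}$, $\,A_t\theta_t=t/(2L)$ and $LA_t\theta_t^2\le1$. The middle term becomes

$$\langle z_{t-1}-y_t,z_t-x^\ast\rangle\le\omega+\tfrac12\|z_{t-1}-x^\ast\|^2-\tfrac12\|z_t-x^\ast\|^2-\tfrac12\|z_t-z_{t-1}\|^2 .$$

The left side of the claim therefore increases by at most $\omega$ per step. ∎

**Proof of Theorem 4.5.** We use the notation of Algorithm 1. The number $r_\sigma$ lies between $\min\{1,5\Delta_\sigma/(\gamma\nu)\}$ and twice this value. Consequently

$$r_0=1,\qquad r_\sigma\le\frac{10\Delta_\sigma}{\gamma\nu},\qquad r_{\sigma+1}\le r_\sigma\le4r_{\sigma+1}.\tag{13}$$

Step (b) thus takes at most $\gamma^{-1}\ln4\le J$ rounds, and there are at most $S(T+1)J$ calls to $\mathrm{Heavy}$ in total. By the choice of $q$, all of them succeed in all blocks with probability at least $1-\zeta$. We work on this event and prove by induction that

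$$\mathsf{dist}(\bar x_\sigma,\Omega^\ast)\le\Delta_\sigma,\qquad \mathcal P\cap\mathbb B(\bar x_\sigma,5\Delta_\sigma)\subseteq\mathcal Q_\sigma\subseteq\mathcal P.\tag{14}$$

This holds for $\sigma=0$, since $\Delta_0\ge D_{\mathcal P}$ and $\mathcal Q_0=\mathcal P$. Assume it for $\sigma$, and write $\Delta=\Delta_\sigma$ and $\mathcal Q=\mathcal Q_\sigma$. Let $x^\ast$ be the minimizer closest to $\bar x_\sigma$. By (14), $x^\ast\in\mathcal Q$.

*Accuracy of the projections.* Let $p_t=\Pi_{\mathcal Q}(y_t)$, and expand

$$\langle z_t-y_t,z_t-x^\ast\rangle=\langle z_t-p_t,z_t-x^\ast\rangle+\langle p_t-y_t,z_t-x^\ast\rangle .$$

The minimizers of $\langle p_t-y_t,\cdot\rangle$ over $\mathcal Q$ form a face containing $p_t$. By Lemma 4.3 this face contains $z_t$, so the last term is at most $0$. The same lemma bounds the first term by $(1-\gamma)^JD_{\mathcal Q}^2$. By (13), $D_{\mathcal Q}\le10\sqrt k\,\kappa\Delta/\gamma$. The choice of $J$ therefore allows $\omega=\Delta^2/(2T)$ in Lemma A.5.

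*Progress.* That lemma now gives $\|z_t-x^\ast\|\le\sqrt2\,\Delta$ for all $t\le T$, and

$$f(\bar x_{\sigma+1})-f^\ast\le\frac{4L\Delta^2}{T^2}\le\frac{\mu\Delta^2}{8}=\frac\mu2\Delta_{\sigma+1}^2.\tag{15}$$

Quadratic growth yields the first part of (14) for $\sigma+1$.

*Localization.* The point $\bar x_{\sigma+1}$ is a convex combination of the $z_t$. So it lies in $\mathcal Q$, and $\|\bar x_{\sigma+1}-\bar x_\sigma\|\le(1+\sqrt2)\Delta\le\frac52\Delta$. It follows that

$$\mathcal P\cap\mathbb B(\bar x_{\sigma+1},5\Delta_{\sigma+1})\subseteq\mathcal P\cap\mathbb B(\bar x_\sigma,5\Delta)\subseteq\mathcal Q .$$

If $r_{\sigma+1}=r_\sigma$, this is the second part of (14). Otherwise $r_{\sigma+1}<1$, and so $\gamma\nu r_{\sigma+1}\ge5\Delta_{\sigma+1}$. The point $\bar x_{\sigma+1}$ is its own projection onto $\mathcal Q$. Part 2 of Lemma 4.3 then shows that $\mathcal Q_{\sigma+1}$ contains $\mathcal Q\cap\mathbb B(\bar x_{\sigma+1},5\Delta_{\sigma+1})$. This completes the induction.

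By (15), $f(\bar x_S)-f^\ast\le\frac12\mu kR^24^{-S}\le\varepsilon$. In every copy $b+r\mathcal P$ that occurs, $b$ is a nonnegative combination of oracle answers with total weight $1-r$. Hence every $z_t$, and also $\bar x_S$, is a convex combination of oracle answers.

*Cost.* The algorithm evaluates $ST$ gradients. We have $J=O(n\Lambda)$ and $\ln(1/q)=O(\Lambda)$, so each of the $O(STJ)$ calls to $\mathrm{Heavy}$ makes $O(n^4\kappa^2\Lambda^2)$ LMO calls. ∎

### A.4 Lower bounds

**Proof of Proposition 5.1.** We may assume that the method makes exactly $k$ distinct queries $g_1,\dots,g_k$. On receiving $g_t$, choose a unit vector $u_t\in\mathbb R^{2k}$ orthogonal to the $2t-1$ vectors $g_1,\dots,g_t,u_1,\dots,u_{t-1}$, and answer

$$v_t=u_t+\sum_{j<t:\ \langle g_t,u_j\rangle<0}u_j .$$

Let $\mathcal P=\sum_{j\in[k]}[0,u_j]$, a unit cube containing $0$. Since $\langle g_t,u_j\rangle=0$ for $j\ge t$, each $v_t$ is a vertex minimizing $\langle g_t,\cdot\rangle$ over $\mathcal P$. The answers thus extend to an LMO for $\mathcal P$.

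The output $x=\sum_t\lambda_tv_t$ is a convex combination, and $\langle x,u_t\rangle\ge\lambda_t$ for each $t$. Hence $\|x\|^2\ge\sum_t\lambda_t^2\ge1/k$. ∎

**Proof of Proposition 5.2.** Let the $i$-th block of $y$ have its first $n$ coordinates equal to $a_i=2^{-i}/n$ and its last coordinate equal to $1-2^{-i}$. Let $x=\sum_{j=1}^N\lambda_jv_j$ be a convex combination of vertices with $\|x-y\|\le a_k/2$.

In block $i$, each of the first $n$ coordinates of $x$ lies in $[a_i/2,\,3a_i/2]$. These coordinates are sums of the weights $\lambda_j$ over disjoint sets of indices. Hence

$$\sum_{j:\ \lambda_j\le3a_i/2}\frac{\lambda_j}{a_i}\ge\frac n2\qquad\text{for every }i\in[k].$$

For fixed $j$, the ratio $\lambda_j/a_i$ doubles with $i$, so its values not exceeding $3/2$ sum to at most $3$. Summing over $i$ gives $3N\ge nk/2$. ∎

## B Algorithms

The procedures $\mathrm{Heavy}$ and $\mathrm{Shrink}$ are defined by (1) and (2). The method of Theorem 4.5 runs them with

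$$T=\big\lceil\sqrt{32L/\mu}\,\big\rceil,\qquad J=\Big\lceil\frac1\gamma\ln\frac{200\,Tk\kappa^2}{\gamma^2}\Big\rceil,\qquad q=\frac{\zeta}{kS(T+1)J}.$$

Put $\Delta_\sigma=2^{-\sigma}\sqrt k\,R$. Let $j_\sigma$ be the largest integer $j\ge0$ with $(1-\gamma)^j\ge\min\{1,5\Delta_\sigma/(\gamma\nu)\}$. The copy $\mathcal Q_\sigma$ below has scale $r_\sigma=(1-\gamma)^{j_\sigma}$.

**Algorithm 1 (Shrinking Frank-Wolfe).**

1. Set $\bar x_0=\mathrm{LMO}(0)$ and $\mathcal Q_0=\mathcal P$.
2. For $\sigma=0,\dots,S-1$:
   - (a) Run (12) for $T$ steps from $x_0=z_0=\bar x_\sigma$, taking as $z_t$ the point returned by $\mathrm{Shrink}(\mathcal Q_\sigma,y_t,J)$. Set $\bar x_{\sigma+1}=x_T$.
   - (b) If $j_{\sigma+1}=j_\sigma$, set $\mathcal Q_{\sigma+1}=\mathcal Q_\sigma$. Otherwise, let $\mathcal Q_{\sigma+1}$ be the copy returned by $\mathrm{Shrink}(\mathcal Q_\sigma,\bar x_{\sigma+1},j_{\sigma+1}-j_\sigma)$.
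3. Return $\bar x_S$.

All scalar coefficients are fixed before the first oracle call. Apart from the oracles and the Gaussian samples, the work is $O(d)$ arithmetic operations per LMO call.
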